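# The Learning Rate Threshold and Worst-Case Complexity of Multilayer Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilayer Lookahead nests the Lookahead optimizer $n$ times. Pushkin and Barba proved that with two layers it finds stationary points of smooth non-convex functions. We determine its worst-case behavior at every depth. For an explicit quantity $\Lambda$, we prove convergence whenever the learning rate is below a constant multiple of $1/(L\Lambda)$, with an error bound that is tight up to an absolute constant. We also construct functions on which the method, even with exact gradients, fails to converge once the learning rate exceeds a constant multiple of $\omega/(L\Lambda)$. Here $\omega=1$ for one layer and $\omega=\ln(e/\min_p\alpha_p)$ otherwise, where $\alpha_p$ are the synchronization parameters. This determines the iteration complexity at small target errors up to the factor $\omega$. Already for ordinary Lookahead, the results replace the known dependence on $(1-\alpha)k$ by the optimal $(1-\alpha)^2k$.

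## 1 INTRODUCTION

Lookahead (Zhang et al., 2019) takes $k$ steps of an inner optimizer and keeps a fraction $\alpha$ of the resulting displacement. Multilayer Lookahead (Pushkin and Barba, 2021) applies this operation recursively. We study both with SGD as the inner optimizer.

For smooth non-convex objectives, Wang et al. (2020) obtained an $O(1/\sqrt T)$ rate for one layer by viewing Lookahead as local SGD. Chavdarova et al. (2020, Theorem 1) sharpened this. Suppressing the smoothness constant and the initial gap, they reach an expected squared gradient norm $\varepsilon$ in

$$O\left(\frac{\sigma^2}{\varepsilon^2}+\frac1\varepsilon+\frac{1-\alpha}{\alpha}\Big(\frac{\sigma\sqrt{k-1}}{\varepsilon^{3/2}}+\frac k\varepsilon\Big)\right)\tag{1}$$

iterations, and they ask for a tighter analysis. Pushkin and Barba (2021, Theorem 2) extended the argument of Wang et al. to two layers. These are the strongest guarantees we know of in this setting. For one layer, they need the learning rate $\gamma$ to satisfy $\gamma L(1-\alpha)k=O(1)$.

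Other work studies stability and excess risk (Zhou et al., 2021; Li and Lei, 2025), outer optimizers for local SGD (Khaled et al., 2025), and linear regression (Agarwala, 2026). SGD already has the optimal order in the non-convex oracle model (Arjevani et al., 2023). Our question is therefore which learning rates Multilayer Lookahead tolerates, and how its complexity depends on the layers.

We contribute the following.

1) A convergence theorem for any number of layers, with constants independent of the depth. For one layer it only needs $\gamma L(1+(1-\alpha)^2k)$ to be small.

2) A matching lower bound for every learning rate in this range.

3) Non-convergent examples for larger learning rates. The two thresholds agree up to an absolute constant for one layer, and at every depth when the $\alpha_p$ are bounded below. In general a factor $\ln(e/\min_p\alpha_p)$ remains.

4) The resulting iteration complexity, with a lower bound that matches up to the same factor.

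## 2 METHOD

Fix $n\ge1$, integers $k_1,\dots,k_n\ge2$, and $\alpha_1,\dots,\alpha_n\in(0,1]$. Define

$$\Phi_0(x)=x-\gamma g(x,\xi),\qquad \Phi_p(x)=(1-\alpha_p)x+\alpha_p\Phi_{p-1}^{k_p}(x),$$

where the power denotes composition and every call of $\Phi_0$ draws a new sample $\xi$. A *round* is a call of $\Phi_n$, and the algorithm repeats rounds. A layer with $k_p=1$ could be merged with the one below it.

Let $x_t$ be the point at which the $t$-th stochastic gradient $g_t$ is evaluated. These are the *inner weights*. Put $K_0=\beta_0=1$ and

$$K_p=k_1\cdots k_p,\qquad \beta_p=\alpha_1\cdots\alpha_p,\qquad \delta_p=\beta_{p-1}-\beta_p,\qquad \tau_p=\beta_{p-1}K_p.$$

Write $K=K_n$ and $\beta=\beta_n$. The *outer weights* are $x_0,x_K,x_{2K},\dots$, and the number of iterations $T$ is always a multiple of $K$. Wang et al. and Pushkin and Barba work with the virtual sequence

$$\theta_t=x_0-\gamma\beta\sum_{s<t}g_s.$$

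Our bounds involve the quantities

$$\Lambda=1+\sum_{p=1}^n(1-\alpha_p)^2\tau_p,\qquad V=\sum_{p=1}^n(\beta_{p-1}-\beta)^2(K_p-K_{p-1}),$$

$$M_p=\sum_{q\le p}\delta_qK_q=\sum_{q\le p}(1-\alpha_q)\tau_q,\qquad M=M_n.$$

For one layer, $\Lambda=1+(1-\alpha)^2k$, $V=(1-\alpha)^2(k-1)$ and $M=(1-\alpha)k$.

## 3 CONVERGENCE ANALYSIS

We assume that $f:\mathbb R^d\to\mathbb R$ is $L$-smooth (its gradient is $L$-Lipschitz), that $f(x_0)-\inf f\le\Delta$, and that

$$\mathbb E[g_t\mid\mathcal F_t]=\nabla f(x_t),\qquad \mathbb E\big[\|g_t-\nabla f(x_t)\|^2\mid\mathcal F_t\big]\le\sigma^2,$$

where $\mathcal F_t$ is the history before $g_t$ is drawn. Set

$$\mathcal G^2=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2,\qquad \mathcal G_\theta^2=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2.$$

The letters $c,C$ denote positive absolute constants. We have not optimized any constants.

**Theorem 1.** If $\kappa:=\gamma L\Lambda\le10^{-4}$, then

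$$\mathcal G\le\frac1{1-40\sqrt\kappa}\left(\sqrt{\frac\Delta{\gamma\beta T}+\frac{\gamma\beta L\sigma^2}2}+\gamma L\sigma\sqrt{\frac V2}\right).\tag{2}$$

In particular,

$$\mathcal G^2\le5\left(\frac\Delta{\gamma\beta T}+\gamma\beta L\sigma^2+\gamma^2L^2\sigma^2V\right).\tag{3}$$

Moreover, $\mathcal G_\theta\le(1+\gamma LM)\mathcal G+\gamma L\sigma\sqrt V$.

All proofs are in Appendix A. The local SGD argument needs $x_t$ to stay close to $\theta_t$, which leads to the restriction $\gamma LM=O(1)$. In Theorem 1, $\gamma LM$ can be arbitrarily large. We use a virtual sequence that anticipates only the frequent synchronizations, and absorbs each of the rare ones gradually after it happens. This is related to the restarted virtual iterates of Koloskova et al. (2023). An orthogonal decomposition across the layers removes the dependence on $n$.

In the smaller range of learning rates, the earlier argument combined with our Lemma 2 gives better numerical constants.

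**Claim 1.** If $\gamma\beta L+\gamma^2L^2M^2\le1$, then

$$\mathcal G_\theta^2\le\frac{2\Delta}{\gamma\beta T}+\gamma\beta L\sigma^2+\gamma^2L^2\sigma^2V.$$

Claim 1 already contains Theorem 2 of Pushkin and Barba. For $n=2$, put $a_1=(1-\alpha_1)\alpha_2$, $a_2=1-\alpha_2$ and $a_3=\alpha_1(1-\alpha_2)k_2$. Their theorem is Claim 1 with $M^2$ replaced by $2k_1^2(a_1^2+2a_2^2+2a_3^2)$ and $V$ replaced by $2k_1(a_1^2+2a_2^2+\frac43a_3^2)$. Our quantities are no larger, since

$$M^2\le k_1^2(a_1+a_2+a_3)^2\le2k_1^2(a_1^2+2a_2^2+2a_3^2),\qquad V\le k_1\Big(2a_1^2+2a_2^2+\frac{a_3^2}{k_2}\Big).$$

In particular, the noise term grows as $k_1k_2$ instead of $k_1k_2^2$.

Also, for fixed layers, $\sigma>0$ and $\gamma=\beta^{-1}\sqrt{2\Delta/(L\sigma^2T)}$, Theorem 1 bounds both $\mathcal G^2$ and $\mathcal G_\theta^2$ by $(1+o(1))\sigma\sqrt{2L\Delta/T}$. This is the usual constant for SGD, and half of the constant in their Corollary 1.

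## 4 LOWER BOUNDS

Let $\mathcal E(\gamma,T)$ be the supremum of $\mathcal G^2$ over all problems satisfying the assumptions of Section 3, for given $L,\Delta>0$ and $\sigma\ge0$. First, no term of (3) can be improved by more than a constant factor.

**Theorem 2.** Let $\gamma L\Lambda\le10^{-4}$. If $\gamma\beta LT\ge1$, then

$$\mathcal E(\gamma,T)\ge\frac1{432}\left(\frac\Delta{\gamma\beta T}+\gamma\beta L\sigma^2+\gamma^2L^2\sigma^2V\right).$$

If $\gamma\beta LT<1$, then $\mathcal E(\gamma,T)\ge L\Delta/2$.

Second, a restriction on $\gamma L\Lambda$ is necessary. Set $\omega=1$ if $n=1$, and $\omega=\ln(e/\min_p\alpha_p)$ otherwise.

**Theorem 3.** There is an absolute constant $C_0\ge1$ with the following property. For any choice of layers and any $\gamma$ with $\gamma L\Lambda\ge C_0\omega$, there are a compactly supported $L$-smooth function in dimension at most six and a starting point such that, with exact gradients,

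$$\inf_{t\ge0}\|\nabla f(x_t)\|>0.$$

Since $\theta_{rK}=x_{rK}$, convergence then also fails for the outer weights and for $\theta_t$. In contrast, with exact gradients Theorem 1 gives $\sum_t\|\nabla f(x_t)\|^2<\infty$.

For $n$ identical layers with $\alpha<1$,

$$\Lambda=1+(1-\alpha)^2k\sum_{p=0}^{n-1}(\alpha k)^p.$$

Thus, as $n$ grows, the threshold for $\gamma L$ stays bounded away from zero if $\alpha k<1$, has order $1/n$ if $\alpha k=1$, and has order $(\alpha k)^{-n}$ if $\alpha k>1$.

**Corollary 1.** Let $T(\varepsilon)$ be the least $T$ such that $\mathcal E(\gamma,T)\le\varepsilon$ for some $\gamma>0$, and let

$$\mathcal N=\frac{L\Delta\sigma^2}{\varepsilon^2}+\frac{L\Delta\sigma\sqrt V}{\beta\varepsilon^{3/2}}+\frac{L\Delta\Lambda}{\beta\varepsilon}.$$

There is $\varepsilon_0>0$, depending only on the $\alpha_p$ and $k_p$, such that for all $L,\Delta,\sigma$ and all $0<\varepsilon\le\varepsilon_0L\Delta$,

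$$\frac c\omega\,\mathcal N\le T(\varepsilon)\le C\mathcal N.$$

For one layer, this replaces $(1-\alpha)k$ in (1) by $(1-\alpha)^2k$ and shows that the result is optimal. For example, if $\sigma=0$ and $\alpha=1-k^{-1/2}$, the gain over (1) has order $\sqrt k$.

## 5 CONCLUSION

The quantity $\Lambda$ governs the admissible learning rates of Multilayer Lookahead, and $V$ governs its additional sensitivity to noise. For ordinary Lookahead the description is sharp up to absolute constants. The same holds at every depth when, for instance, all $\alpha_p\ge0.3$, which covers the experiments of Pushkin and Barba.

We have not removed the factor $\omega$ for $n\ge2$ and very small $\alpha_p$. Theorem 2 and Corollary 1 concern the inner weights with a constant learning rate, and we do not claim them for other output rules.

## A MISSING PROOFS

### A.1 Proofs for Section 3

A *$p$-block* is a set of times $\{iK_p,\dots,(i+1)K_p-1\}$. We set $K_{n+1}=T$, so the whole run is one $(n+1)$-block. For a sequence $v$, let $(S_pv)_t$ be the sum of $v_s$ over the times $s<t$ in the $p$-block of $t$. Thus $S_0=0$.

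For a random sequence of length $T$, write $\|v\|_T^2=\frac1T\sum_t\mathbb E\|v_t\|^2$. Matrices act on the time index, and $\|\cdot\|$ and $\|\cdot\|_F$ denote their operator and Frobenius norms. All second moments below are finite, by smoothness and induction on $t$.

#### A.1.1 Auxiliary Lemmas

**Lemma 1.** We have

$$x_t=\theta_t-\gamma\sum_{p=1}^n\delta_p(S_pg)_t.\tag{4}$$

If $t_0\le t$ lie in the same $p$-block, $1\le p\le n+1$, and $K_{p-1}$ divides $t_0$, then

$$x_t=x_{t_0}-\gamma\beta_{p-1}\sum_{s=t_0}^{t-1}g_s-\gamma\sum_{q<p}\delta_q(S_qg)_t.\tag{5}$$

*Proof.* By induction, a call of $\Phi_p$ moves its argument by $-\gamma\beta_p$ times the sum of the gradients it uses. Split the times before $t$ into completed rounds, completed $(n-1)$-blocks of the current round, and so on. This gives

$$x_t=x_0-\gamma\sum_{p=0}^n\beta_p\big((S_{p+1}-S_p)g\big)_t.$$

Summation by parts yields (4). Subtracting (4) at the two times yields (5). ∎

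**Lemma 2.** For every deterministic $T\times T$ matrix $W$,

$$\|Wg\|_T\le\|W\|\,\mathcal G+\sigma\|W\|_F/\sqrt T.\tag{6}$$

For $0\le m\le n$, the matrix $A_m=\sum_{p\le m}\delta_pS_p$ satisfies

$$\|A_m\|\le M_m/\sqrt2,\qquad \|A_mg\|_T\le\big(M_m\mathcal G+\sigma\sqrt V\big)/\sqrt2.\tag{7}$$

Finally, $V\le6\sum_p\delta_p^2K_p$.

*Proof.* The errors $g_t-\nabla f(x_t)$ are martingale differences, hence orthogonal in $L^2$. The triangle inequality then gives (6).

The matrix $S_p$ is block diagonal, with blocks of Frobenius norm at most $K_p/\sqrt2$. This bounds $\|A_m\|$. There are $T(K_p-K_{p-1})/2$ pairs $s<t$ whose smallest common block has level $p\le n$, and the corresponding entry of $A_n$ is $\beta_{p-1}-\beta$. Hence $\|A_m\|_F^2\le\|A_n\|_F^2=TV/2$, which proves (7).

Expanding $\|A_n\|_F^2$ in the matrices $S_p$ gives

$$V=\sum_{p,q}\delta_p\delta_q(K_{\min(p,q)}-1)\le\sum_{p,q}\delta_p\sqrt{K_p}\,\delta_q\sqrt{K_q}\,2^{-|p-q|/2}.$$

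The last assertion follows from $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. ∎

Assume now that $\kappa\le10^{-4}$. Let $m\in\{0,\dots,n\}$ be the largest index with $\gamma L\beta_mK_m\le1$, and put

$$\eta=\gamma\beta_m,\qquad \rho=\eta L\le\kappa,\qquad \mu=\gamma LM_m,\qquad V_+=\sum_{p>m}\delta_p^2K_p.$$

**Lemma 3.** We have $\mu\le2\sqrt\kappa$, $\ \beta_m-\beta\le\sqrt{3\kappa}\,\beta_m$ and $\gamma^2L^2V_+\le\rho\kappa$. If $m<n$, then $\rho K_{m+1}>1$.

*Proof.* Let $\Sigma=\sum_{p\le m}\tau_p$. Since $\tau_p=\delta_pK_p+\beta_pK_p$ and $\beta_pK_p\le\tau_{p+1}/2$ for $p<m$, we have $\Sigma\le M_m+\Sigma/2+\beta_mK_m$. So $\gamma L\Sigma\le2(\mu+1)$. Cauchy–Schwarz gives $M_m^2\le\Lambda\Sigma$, hence $\mu^2\le2\kappa(\mu+1)$. This forces $\mu\le1$, and then $\mu^2\le4\kappa$.

For $p>m$ we have $\gamma L\tau_p\ge\gamma L\beta_pK_p>1$. Taking $p=m+1$ gives the last assertion. It also follows that $(1-\alpha_p)^2\le\kappa$, so $\tau_{p+1}\ge\frac32\tau_p$ for $m<p<n$. Therefore

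$$1-\frac\beta{\beta_m}\le\sum_{p>m}(1-\alpha_p)\le\Big(\Lambda\sum_{p>m}\frac1{\tau_p}\Big)^{1/2}\le\sqrt{3\kappa}.$$

Finally, $V_+=\sum_{p>m}\beta_{p-1}(1-\alpha_p)^2\tau_p\le\beta_m\Lambda$. ∎

#### A.1.2 Main Lemma

The synchronizations above level $m$ are described by the matrix

$$(Bv)_t=\sum_{m<p\le n,\ K_p\mid t}\delta_p\sum_{s=t-K_p}^{t-1}v_s,\qquad 1\le t\le T.$$

We spread them over time by setting $e_0=0$ and $e_{t+1}=(1-\rho)e_t+\gamma(Bg)_{t+1}$.

**Lemma 4 (Main lemma).** $L\|e\|_T\le8\sqrt\kappa\,\mathcal G+2\sqrt{\kappa\rho}\,\sigma$.

*Proof.* If $m=n$, then $e=0$. Suppose $m<n$. We first show that $\|B\|^2\le48V_+$.

Let $P_p$ be the orthogonal projection that replaces a sequence by its average on each $p$-block. For $m<j\le n$, put $b_j=\sum_{m<p\le j}\delta_pK_p$. Then

$$b_j/\sqrt{K_j}\le\sum_{m<p\le j}\delta_p\sqrt{K_p}\,2^{-(j-p)/2}.$$

By Young's convolution inequality,

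$$\Gamma:=\sum_j b_j^2/K_j\le(1-2^{-1/2})^{-2}V_+\le12V_+.$$

Let $q=q(t)\le n$ be the largest index with $K_q\mid t$. Row $t$ of $B$ vanishes if $q\le m$. Otherwise, summation by parts gives

$$(Bv)_t=\sum_{p=m+1}^q\delta_pK_p(P_pv)_{t-1}=b_q(P_qv)_{t-1}+\sum_{j=m+1}^{q-1}b_j\big((P_j-P_{j+1})v\big)_{t-1}.$$

If a sequence $y$ is constant on $j$-blocks, then $\sum_{t:K_j\mid t}K_j\|y_{t-1}\|^2=\|y\|^2$. So the squared norms of the first term, summed over $t$, are at most $\sum_q(b_q^2/K_q)\|P_qv\|^2\le\Gamma\|v\|^2$. For the second term, Cauchy–Schwarz bounds the corresponding sum by

$$\Gamma\sum_{j=m+1}^{n-1}\ \sum_{t:K_j\mid t}K_j\big\|\big((P_j-P_{j+1})v\big)_{t-1}\big\|^2=\Gamma\sum_{j=m+1}^{n-1}\|(P_j-P_{j+1})v\|^2\le\Gamma\|v\|^2,$$

because the projections $P_j-P_{j+1}$ are mutually orthogonal. Thus $\|B\|^2\le4\Gamma\le48V_+$.

Level $p$ contributes to $B$ a matrix with $T$ nonzero entries, all equal to $\delta_p$. Hence $\|B\|_F\le\sqrt T(\beta_m-\beta)\le\sqrt{3\kappa T}\,\beta_m$.

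The sequence $Bg$ is supported on multiples of $N=K_{m+1}$, and $(1-\rho)^N\le\exp(-1)$ by Lemma 3. Apply Young's inequality to the subsequence $(e_{iN})_i$, and then sum the geometric decay between consecutive multiples of $N$. This gives

$$\sum_{t<T}\|e_t\|^2\le\frac{\gamma^2\sum_t\|(Bg)_t\|^2}{\rho(2-\rho)(1-\exp(-1))^2}\le\frac{4\gamma^2}{3\rho}\sum_t\|(Bg)_t\|^2.$$

By (6) and Lemma 3,

$$L\|e\|_T\le\sqrt{\frac4{3\rho}}\Big(\sqrt{48\rho\kappa}\,\mathcal G+\sqrt{3\kappa}\,\rho\sigma\Big),$$

which is the assertion. ∎

#### A.1.3 Proofs of the Stated Results

*Proof of Theorem 1.* Let $z_t=x_t+\gamma(A_mg)_t$. By (4), $z_t=\theta_t-\gamma\sum_{p>m}\delta_p(S_pg)_t$, so

$$z_{t+1}=z_t-\eta g_t+\gamma(Bg)_{t+1},$$

where we set $z_T=\theta_T$. Consequently $u_t=z_t-e_t$ satisfies $u_0=x_0$ and

$$u_{t+1}=u_t-\eta(g_t-Le_t).$$

Put $w_t=\nabla f(x_t)-Le_t$. Both $u_t$ and $w_t$ are $\mathcal F_t$-measurable, so smoothness gives

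$$\mathbb Ef(u_{t+1})\le\mathbb Ef(u_t)-\eta\,\mathbb E\langle\nabla f(u_t),w_t\rangle+\frac{\eta\rho}2\big(\mathbb E\|w_t\|^2+\sigma^2\big).$$

Write $X=\|w\|_T$, $\ Y=\|\nabla f(u)-w\|_T$ and $Z^2=\Delta/(\eta T)+\rho\sigma^2/2$. Summing over $t$ yields $(1-\rho/2)X^2\le Z^2+XY$. Hence $(1-\rho/2)X\le Z+Y$: this is trivial if $X\le Z$, and otherwise follows on dividing by $X$.

Since $u-x=\gamma A_mg-e$, we have $Y\le\gamma L\|A_mg\|_T+2L\|e\|_T$. Also $\mathcal G\le X+L\|e\|_T$. Lemmas 2–4 now give

$$\begin{aligned}(1-\rho/2)\mathcal G&\le Z+\gamma L\|A_mg\|_T+3L\|e\|_T\\&\le Z+(\sqrt2+24)\sqrt\kappa\,\mathcal G+6\sqrt{\kappa\rho}\,\sigma+\gamma L\sigma\sqrt{V/2}.\end{aligned}$$

Using $\rho\le\kappa$ and $\sqrt\rho\,\sigma\le\sqrt2Z$, we obtain

$$(1-26\sqrt\kappa)\mathcal G\le(1+9\sqrt\kappa)Z+\gamma L\sigma\sqrt{V/2}.$$

By Lemma 3, $\beta\le\beta_m\le\beta/(1-2\sqrt\kappa)$. So $(1-2\sqrt\kappa)Z$ is at most the first square root inside the parentheses of (2). Since $(1-26s)(1-2s)/(1+9s)\ge1-37s$ for $0\le s\le0.01$, inequality (2) follows.

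For (3), use $1-40\sqrt\kappa\ge0.6$ and $(a+b/\sqrt2)^2\le\frac32(a^2+b^2)$. The bound on $\mathcal G_\theta$ follows from $\mathcal G_\theta\le\mathcal G+\gamma L\|A_ng\|_T$ and (7). ∎

*Proof of Claim 1.* As in Wang et al. (2020), apply smoothness along $\theta_t$ and use

$$2\langle\nabla f(\theta_t),\nabla f(x_t)\rangle\ge\|\nabla f(\theta_t)\|^2+\|\nabla f(x_t)\|^2-L^2\|\theta_t-x_t\|^2.$$

Summing over $t$ gives

$$\mathcal G_\theta^2+(1-\gamma\beta L)\mathcal G^2\le\frac{2\Delta}{\gamma\beta T}+\gamma\beta L\sigma^2+L^2\|\theta-x\|_T^2.$$

By (4) and (7), $\|\theta-x\|_T^2\le\gamma^2(M^2\mathcal G^2+\sigma^2V)$. The hypothesis allows us to drop the terms with $\mathcal G^2$. ∎

### A.2 Proof of Theorem 2

We use a separable function of two variables, so the contributions of the coordinates to $\mathcal G^2$ add. Linear and noisy quadratic examples are standard for SGD; see Drori and Shamir (2020). We keep the notation of Lemma 3.

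*First coordinate.* Put $h=\max\{\gamma\beta T,1/L\}$ and $G^2=\Delta/(2h)$. Take the Huber function, equal to $Lx^2/2$ for $|x|\le G/L$ and to $G|x|-G^2/(2L)$ otherwise. Use exact gradients and start at $x_0=G/L+\gamma G(\beta T+M)$.

By (4) and induction, $x_t\ge G/L$ for all $t<T$, so every gradient equals $G$. Lemma 3 gives $\gamma M\le\mu/L+\gamma(\beta_m-\beta)T\le h/2$. The initial gap is therefore

$$G^2\big(1/(2L)+\gamma\beta T+\gamma M\big)\le2hG^2=\Delta.$$

This coordinate contributes $\Delta/(2h)$, which settles the case $\gamma\beta LT<1$.

*Second coordinate.* Let $\gamma\beta LT\ge1$. Take $Lx^2/2$, start at $0$, and let $g_t=Lx_t+\zeta_t$, with $\zeta_t$ independent and uniform on $\{\pm\sigma\}$.

Let $N$ be the least multiple of $K_m$ with $\rho N\ge1$. Then $N\ge2$ and $\rho N\le2$. Also $N\le K_{m+1}$, by Lemma 3 if $m<n$ and by hypothesis if $m=n$. From the start of every $(m+1)$-block, cut off as many consecutive windows of length $N$ as fit. They cover at least half of all times.

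On a window starting at $t_0$, equation (5) reads

$$(I+\gamma LW)x=x_{t_0}\mathbf 1-\gamma W\zeta,\qquad W=A_m+\beta_mS.$$

Here $A_m$ is restricted to the window, and $S$ is the strictly lower triangular $N\times N$ matrix of ones. We have $\gamma L\|W\|\le(\mu+\rho N)/\sqrt2\le2$. The noise in the window is independent of $x_{t_0}$, and all matrix entries are non-negative, so

$$9\sum_{t\in\text{window}}\mathbb Ex_t^2\ge\gamma^2\sigma^2\|W\|_F^2\ge\frac{\gamma^2\sigma^2N}4\Big(\sum_{p\le m}\delta_p^2K_p+\beta_m^2N\Big).$$

Since $\rho^2N\ge\rho$, this coordinate contributes at least

$$\frac{\sigma^2}{72}\Big(\gamma^2L^2\sum_{p\le m}\delta_p^2K_p+\rho\Big)\ge\frac{\sigma^2}{72}\Big(\frac{\gamma^2L^2V}6+\frac{\gamma\beta L}2\Big).$$

The last step uses $\rho/2\ge\gamma^2L^2V_+$ and Lemma 2. Adding the two contributions completes the proof. ∎

### A.3 Proof of Theorem 3

Throughout this section gradients are exact and $\gamma=1$. An *$\ell$-trap* is a compactly supported $\ell$-smooth function $F$ in dimension at most six, together with a starting point for which $\inf_t\|\nabla F(x_t)\|>0$. It suffices to construct a $(C_0\omega/\Lambda)$-trap, since for general $\gamma$ we can take $f=F/\gamma$.

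We prescribe a recurrent trajectory and then interpolate it, in the spirit of Goujaud et al. (2023). We use the following classical result.

**Extension theorem** (Whitney, 1934; Glaeser, 1958). Let $E\subset\mathbb R^d$ be compact, with $d\le6$. Suppose that numbers $F_x$ and vectors $G_x$ satisfy, for all $x,y\in E$,

$$\|G_x-G_y\|\le\ell\|x-y\|,\qquad |F_x-F_y-\langle G_y,x-y\rangle|\le\ell\|x-y\|^2.\tag{8}$$

Then some $C\ell$-smooth function $F$ has value $F_x$ and gradient $G_x$ at every $x\in E$.

We may take $F$ compactly supported. Indeed, for large $R$ we have $|F|\le C\ell R^2$ and $\|\nabla F\|\le C\ell R$ on the ball of radius $2R$. Multiplying by a smooth cutoff at scale $R$ therefore changes only the constant.

#### A.3.1 Two Direct Constructions

**Lemma 5.** There is an absolute constant $C_1$ such that, for every $0<r\le1/2$, there is a $(C_1/r)$-trap with initial gap at most $r$ and $\|\nabla F(x_t)\|=1$ for all $t$.

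*Proof.* Let $v_i$, $i\in\mathbb Z/k_1\mathbb Z$, be the vertices of a regular polygon with unit sides (a segment if $k_1=2$). Fix a smooth function $\chi$ with values in $[0,1]$, supported in the open unit disc and equal to $1$ near the origin. Set

$$F(x)=\sum_i\langle v_i-v_{i+1},x-v_i\rangle\,\chi\big((x-v_i)/r\big).$$

The summands have disjoint supports, so $F$ is $(C_1/r)$-smooth, $F\ge-r$ and $F(v_0)=0$. A gradient step maps $v_i$ to $v_{i+1}$. Hence $v_0$ is fixed by $\Phi_1$, and therefore by every $\Phi_p$ with $p\ge1$. ∎

**Lemma 6.** If $n=1$ and $\alpha\le1/2$, there is a $(C/k)$-trap.

*Proof.* By continuity, choose $\vartheta$ so that $z=1+(e^{i\vartheta}-1)/\alpha$ has modulus $2$. Let $a(s)=(1-4s)_+^2$, and consider the curve in $\mathbb C^3=\mathbb R^6$

$$y(s)=\big(a(s)+za(1-s),\ s(1-s),\ s^2(1-s)\big),\qquad 0\le s\le1.$$

Put $y_t=y(t/k)$, $\ G_t=y_t-y_{t+1}$ and $F_t=-\sum_{l<t}\|G_l\|^2$. Then $\|G_t\|\le C/k$ and $\|G_s-G_t\|\le C|s-t|/k^2$. For $|\lambda|=1$ and $0\le t<k$, prescribe the value $F_t$ and the gradient $\lambda G_t$ at $\lambda y_t$.

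By rotation invariance, it suffices to check (8) for the pair $\lambda y_s$, $y_t$. Let $D$ be their distance. The coordinatewise moduli of $y(s)$ form a fixed injective $C^1$ curve that avoids the origin and has nonzero derivative. Thus $|s-t|/k\le CD$. Since $|\lambda-1|\,\|y_s\|\le D+\|y_s-y_t\|$, also $|\lambda-1|\le CD$. So the data are well defined, and $\|\lambda G_s-G_t\|\le CD/k$.

The remainder in the second condition of (8) equals

$$\big[F_s-F_t-\langle G_t,y_s-y_t\rangle\big]-\langle G_t,(\lambda-1)(y_s-y_t)\rangle-\langle G_t,(\lambda-1)y_t\rangle.$$

Up to sign, the bracket is a sum of $|s-t|$ terms $\langle G_t-G_l,G_l\rangle$ with $l$ between $s$ and $t$. So it is $O(D^2/k)$, as is the middle term.

The first coordinates of $y_t$ and $y_{t+1}$ lie on a common real line through the origin, because $1/k\le1/2$. Hence the Hermitian product of $G_t$ and $y_t$ is real, and

$$\langle G_t,(\lambda-1)y_t\rangle=-\tfrac12|\lambda-1|^2\langle G_t,y_t\rangle=O(D^2/k).$$

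Thus (8) holds with $\ell=C/k$. A round started at $\lambda y_0$ follows the points $\lambda y_t$ and ends at $(1-\alpha+\alpha z)\lambda y_0=e^{i\vartheta}\lambda y_0$. All $G_t$ are nonzero, so we have a trap. ∎

#### A.3.2 Auxiliary Lemmas for General Depth

The next lemma turns a single round into a periodic orbit, provided the round ends away from all points at which it evaluated a gradient. Inequalities between vectors, and positive parts, are coordinatewise.

**Lemma 7.** Let $\varphi:\mathbb R^2\to\mathbb R$ be $\ell$-smooth. Suppose a round on $\varphi$ starts at $a$, ends at $b\ge a$, and has inner weights $Q=\{x_0,\dots,x_{K-1}\}$. Let $d_0>0$ and $r(x)=d_0+\|(x-b)_+\|$. Assume that every $x\in Q$ satisfies

$$x\ge a,\qquad \|x-b\|\ge d_0,\qquad |\varphi(x)|\le\ell r(x)^2,\qquad 0<\|\nabla\varphi(x)\|\le\ell r(x).$$

Then there is a $C\ell$-trap.

*Proof.* The map $\Psi(x,x')=(a+b-x',x)$ is an isometry of $\mathbb R^4$ of order four. With $Q'=a+b-Q$, the successive images of $Q\times\{a\}$ are

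$$Q\times\{a\},\qquad \{b\}\times Q,\qquad Q'\times\{b\},\qquad \{a\}\times Q'.$$

At $(x,a)$ prescribe the value $\varphi(x)$ and the gradient $(\nabla\varphi(x),0)$. Transport these data to the other three sets by $\Psi$. Within each set, (8) holds.

For $x\in Q$, the distance from $(x,a)$ to each of the other sets is at least $\max\{d_0,\|(x-b)_+\|\}\ge r(x)/2$:

- For the second set, the first components differ by $\|x-b\|$.
- For the third set, use $Q'\le b$ in the first component and $\|a-b\|\ge d_0$ in the second.
- For the fourth set, use $a\le b$ in the first component and $\operatorname{dist}(a,Q')=\operatorname{dist}(b,Q)$ in the second.

By symmetry, two points of different sets at distance $D$ both have values at most $4\ell D^2$ in modulus and gradients of norm at most $2\ell D$. So (8) holds with $10\ell$.

On an extension of these data, a round maps $(a,a)$ to $(b,a)=\Psi(a,a)$. The algorithm commutes with isometries, so the orbit repeats after four rounds. All gradients along it are nonzero. ∎

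On the function $-\lambda x^2/2$ with $\lambda>0$, the map $\Phi_p$ is multiplication by $q_p=q_p(\lambda)$, where

$$q_0=1+\lambda,\qquad q_p=1-\alpha_p+\alpha_pq_{p-1}^{k_p}.$$

Each $q_p$ increases continuously from $1$ to $\infty$ with $\lambda$. If $t=\sum_pt_pK_{p-1}$ with digits $0\le t_p<k_p$, then

$$x_t=x_0\prod_{p=1}^nq_{p-1}^{t_p}.\tag{9}$$

Put $l_p=\ln q_p$, $\ s_p=k_pl_{p-1}$ and $\varrho_p=\beta_pK_p/l_p$. The recursion composes probability generating functions. Telescoping reciprocals, as we do next, is a standard device for branching processes (Agresti, 1975).

**Lemma 8.** We have $s_p-l_p\le\min\{(1-\alpha_p)s_p,\ \ln(1/\alpha_p)\}$ and

$$\frac{\delta_pK_p}{2+2s_p}\le\varrho_{p-1}-\varrho_p\le\delta_pK_p.$$

*Proof.* Write $\alpha=\alpha_p$, $s=s_p$ and $l_p=\psi(s)=\ln(1-\alpha+\alpha e^s)$. Then $\max\{\alpha s,s+\ln\alpha\}\le\psi(s)\le s$, which gives the first assertion. Also,

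$$\varrho_{p-1}-\varrho_p=\tau_p\Big(\frac1s-\frac\alpha{\psi(s)}\Big).$$

From $\psi'=\alpha e^{s-\psi}\le\alpha e^{(1-\alpha)s}$ we get $\psi(s)\le\alpha se^{(1-\alpha)s}$. Hence $1/s-\alpha/\psi(s)\le1-\alpha$.

From $\psi''=\alpha(1-\alpha)e^{s-2\psi}\ge\alpha(1-\alpha)e^{-s}$ and $e^{-s}\ge(2-s)/(2+s)$ we get

$$\psi(s)\ge\alpha s+\alpha(1-\alpha)(s-1+e^{-s})\ge\alpha s\Big(1+\frac{(1-\alpha)s}{2+s}\Big).$$

Hence $1/s-\alpha/\psi(s)\ge(1-\alpha)/(2+2s)$. ∎

#### A.3.3 Constructions for General Depth

Let $\epsilon=10^{-4}$ and $\omega_0=\ln(e/\min_p\alpha_p)$. Let $j$ be the largest index with $\alpha_j\le1-\epsilon$, or $j=0$ if there is none. Put

$$H=M_j,\qquad U=\sum_{p>j}(1-\alpha_p)^2\tau_p,$$

so that $\Lambda\le1+H+U$. We give one construction for $H$ and one for $U$.

**Lemma 9.** If $H\ge6\omega_0$, there is a $(C\omega_0/H)$-trap.

*Proof.* Choose $\lambda_2$ with $q_j(\lambda_2)=2$, and $\lambda_1>\lambda_2$ with $q_{j-1}(\lambda_1)=q_{j-1}(\lambda_2)^2$. Consider the ratios $\nu_p=q_p(\lambda_1)/q_p(\lambda_2)^2$.

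By convexity of the square, $\nu_{p-1}>1$ implies $\nu_p>1$. Since $\nu_{j-1}=1$, we have $\nu_p\le1$ for all $p<j$.

Next, $q_{j-1}(\lambda_2)^{k_j}=1+1/\alpha_j$. This gives $q_j(\lambda_1)=3+1/\alpha_j$, so $\nu_j\ge1+\epsilon/4$.

For $p>j$, induction shows that $X=q_{p-1}(\lambda_2)^{k_p}\ge4$. Therefore

$$q_p(\lambda_2)^2\le X^2\Big(\frac{1+3\alpha_p}4\Big)^2\le\alpha_pX^2,\qquad q_p(\lambda_1)\ge\alpha_p\nu_{p-1}^{k_p}X^2,$$

where we used $\alpha_p\in[1/9,1]$. Thus $\nu_p\ge\nu_{p-1}^{k_p}\ge1$ for $p>j$.

Take $\varphi(u,w)=-(\lambda_1u^2+\lambda_2w^2)/2$ and $a=(1/q_n(\lambda_1),1/q_n(\lambda_2))$. The round ends at $b=(1,1)$. By (9), its inner weights satisfy

$$\frac{u_t}{w_t^2}=\frac1{\nu_n}\prod_p\nu_{p-1}^{t_p}\le\frac1{\nu_n}\prod_{p>j}\frac{\nu_p}{\nu_{p-1}}=\frac1{\nu_j}.$$

So they lie in the closed set $\{(1+\epsilon/4)u\le w^2\}$, whose distance $d_0$ from $b$ is a positive absolute constant. They also satisfy $x\ge a>0$ and $\|x\|\le\sqrt2+\|(x-b)_+\|\le Cr(x)$. Lemma 7 applies with $\ell=C\lambda_1$.

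It remains to bound $\lambda_1$. Apply Lemma 8 with $\lambda=\lambda_2$. We have $s_p\le l_p+\omega_0$, $\ l_j=\ln2$, and $l_p\le s_{p+1}/2$ for $p<j$. Downward induction gives $s_p\le2\omega_0$ for all $p\le j$. Summing the lower bound in Lemma 8 yields $1/l_0=\varrho_0\ge H/(6\omega_0)\ge1$. Since $\nu_0\le1$,

$$\lambda_1\le e^{2l_0}-1\le7l_0\le42\omega_0/H.\qquad∎$$

**Lemma 10.** If $U\ge100(1+H)$, there is a $(C/U)$-trap.

*Proof.* We use two coordinates. The final synchronizations pull the first coordinate far back. The second coordinate is close to its final value only near the end of the round.

*Step 1: the relevant layers.* For $j<p<n$ we have $\tau_{p+1}\ge\frac32\tau_p$. Let $i\in\{j,\dots,n\}$ be the largest index such that $\tau_p<U$ for all $j<p\le i$. Then $\sum_{j<p\le i}\tau_p\le3U$. Writing $c_p=1-\alpha_p$, we obtain

$$M_i\le H+3\epsilon U\le U/50,\qquad 0.99\,U\le\sum_{p>i}c_p^2\tau_p\le U.$$

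In particular $i<n$. For $p>i$ we have $\tau_p\ge(3/2)^{p-i-1}U$ and $c_p\le\min\{\epsilon,\sqrt{U/\tau_p}\}\le\sqrt\epsilon\,(U/\tau_p)^{1/4}$. Hence

$$\Theta:=\sum_{p>i}c_p\le\frac{0.01}{1-(2/3)^{1/4}}\le0.11.$$

*Step 2: the function.* Put $D_p=c_p\tau_p$ and $\lambda=e^{1/U}-1\le2/U$. Define

$$v(u)=\sum_{p>i,\ c_p>0}c_p\min\{1,e^{1+u/D_p}\},\qquad \varphi(u,w)=\int_u^0v(s)\,ds-\frac{\lambda w^2}2.$$

The function $v$ takes values in $(0,\Theta]$. Its Lipschitz constant is at most $\sum_{p>i}1/\tau_p\le3/U$, and $\int_{-\infty}^0v=2\sum_{p>i}c_pD_p\le2U$.

The coordinates evolve separately. Let $(u_*,w_*)$ be the point after the last gradient step of the round and before the final synchronizations. The difference $u_*-u_0$ is a bounded continuous function of $u_0$, so we can choose $u_0$ with $u_*=0$. Choose $w_0>0$ with $w_K=U$. The round ends at $b=(u_K,U)$.

*Step 3: the first coordinate.* Let $I_p$ be the last $p$-block of the round, let $z_p$ be the value of $u$ at its start, and write $v_s=v(u_s)$. Apply (5) at $t=K-1$ and add the last gradient step:

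$$-z_p=u_*-z_p=\beta_{p-1}\sum_{s\in I_p}v_s+\sum_{q<p}\delta_q\sum_{s\in I_q}v_s.\tag{10}$$

Thus every $z_p$ is negative. Moreover, $z_p\le-D_p$ for $p>i$. Otherwise (5) would give $u_s\ge z_p>-D_p$, and hence $v_s\ge c_p$, throughout $I_p$. Then (10) would give $-z_p\ge c_p\tau_p=D_p$, a contradiction.

Performing the final synchronizations, we find

$$u_K=\sum_pc_p\,\alpha_{p+1}\cdots\alpha_n\,z_p\le-(1-\Theta)\sum_{p>i}c_pD_p\le-0.88\,U.\tag{11}$$

For $t\in I_{i+1}$, comparing (5) with (10) for $p=i+1$ gives

$$-u_t\le\Theta\big(\beta_i(K-t)+M_i\big).\tag{12}$$

*Step 4: the second coordinate.* Here $\varrho_0=U$. By Lemma 8, $\varrho_p\le U$ for all $p$, and $\varrho_p\ge U-M_i\ge U/2$ for $p\le i$. In particular, $s_p=\tau_p/\varrho_{p-1}\le2\tau_p/U$ for $p\le i$. By (9) and Lemma 8,

$$\ln\frac{w_*}{w_K}=\sum_p(s_p-l_p)\le\frac{2M_i}U+\sum_{p>i}\ln\frac1{\alpha_p}\le0.04+0.12<\frac14.$$

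For $t<K$, put $\bar t_p=k_p-1-t_p$ and $h_t=1+\sum_p\bar t_p\beta_{p-1}K_{p-1}$. Then

$$\ln\frac{w_*}{w_t}=l_0+\sum_p\bar t_pl_{p-1}\ge\frac{h_t}U.$$

*Step 5: separation.* If $h_t\ge3U/4$, Step 4 gives $w_t\le e^{-1/2}U<2U/3$.

Suppose $h_t<3U/4$. For $p\ge i+2$ we have $\beta_{p-1}K_{p-1}=\alpha_{p-1}\tau_{p-1}\ge3U/4$, so $\bar t_p=0$. Hence $t\in I_{i+1}$ and $\beta_i(K-t)\le h_t$. By (12), $u_t\ge-0.1\,U$, whereas $u_K\le-0.88\,U$ by (11).

In both cases $\|(u_t,w_t)-b\|\ge d_0:=U/3$.

Both partial derivatives of $\varphi$ are negative at the inner weights. So these points and $b$ dominate the starting point, by (4). At an inner weight $x=(u,w)$, with $r=r(x)$, we have $U\le3r$, $\ u_+\le r$ and $0<w\le3r$. Therefore

$$|\varphi(x)|\le2U+u_++\frac{w^2}U\le\frac{30r^2}U,\qquad \|\nabla\varphi(x)\|\le1+\frac{2w}U\le\frac{9r}U.$$

Lemma 7 applies with $\ell=30/U$. ∎

*Proof of Theorem 3.* If $U\ge100(1+H)$, then $\Lambda\le2U$ and we use Lemma 10. Otherwise $\Lambda\le101(1+H)$. In that case, either $H\ge6\omega_0$, so that $\Lambda\le202H$ and we use Lemma 9, or $\Lambda\le707\omega_0$ and we use Lemma 5 with $r=1/2$.

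In every case we obtain a $(C\omega_0/\Lambda)$-trap, which proves the theorem for $n\ge2$. For $n=1$ and $\alpha>1/2$, we have $\omega_0<2$. For $n=1$ and $\alpha\le1/2$, use Lemma 6 and $\Lambda\le2k$. ∎

### A.4 Proof of Corollary 1

*Upper bound.* Take

$$\gamma=\min\left\{\frac{10^{-4}}{L\Lambda},\ \frac\varepsilon{15\beta L\sigma^2},\ \frac{\sqrt\varepsilon}{L\sigma\sqrt{15V}}\right\},$$

reading division by zero as $+\infty$. By (3), any $T\ge15\Delta/(\gamma\beta\varepsilon)$ suffices. Rounding up to a multiple of $K$ adds at most $K$, and $K\le\mathcal N$ if $\varepsilon_0\le1/K$.

*Lower bound.* Suppose $\mathcal E(\gamma,T)\le\varepsilon$. We first exclude large learning rates.

Let $F$ be an $\ell$-trap with initial gap $\Delta_F$ and gradient norms at least $G_F>0$ along its trajectory. Define $f(x)=s^2F(x/s)/\gamma$ with $s^2=\gamma\Delta/\Delta_F$. This function is $(\ell/\gamma)$-smooth. With learning rate $\gamma$, its trajectory is $s$ times that of $F$, and its initial gap is $\Delta$. Hence

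$$\mathcal E(\gamma,T)\ge\frac{G_F^2}{\Delta_F}\cdot\frac\Delta\gamma\qquad\text{whenever }\ell\le\gamma L.$$

If $\gamma L>2C_1$, Lemma 5 with $r=C_1/(\gamma L)$ gives $\mathcal E\ge L\Delta/C_1$. If $C_0\omega/\Lambda\le\gamma L\le2C_1$, the trap of Theorem 3 gives $\mathcal E\ge G_F^2L\Delta/(2C_1\Delta_F)$. That trap depends only on the layers, so both cases are excluded when $\varepsilon_0$ is small enough.

Thus $\gamma L\Lambda<C_0\omega$, and Theorem 2 applies to the subclass of $L'$-smooth functions, where $L'=10^{-4}L/(C_0\omega)$. Decrease $\varepsilon_0$ so that $\varepsilon<L'\Delta/2$. Theorem 2 then forces $\gamma\beta L'T\ge1$, and each of its three terms is at most $432\varepsilon$. Consequently,

$$T\ge\frac\Delta{432\,\gamma\beta\varepsilon},\qquad \frac1\gamma\ge\max\left\{10^4L'\Lambda,\ \frac{\beta L'\sigma^2}{432\,\varepsilon},\ L'\sigma\sqrt{\frac V{432\,\varepsilon}}\right\}.$$

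Together these give $T\ge c(L'/L)\mathcal N$, which is the stated lower bound. ∎
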